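# Exact Gridless Recovery of Generalized Gaussians without Separation, and Its Arithmetic Exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Courbot and Colicchio use the Beurling LASSO (BLASSO) to decompose blurred 3D images into generalized Gaussians of unknown centre, width and exponent. These atoms overlap, which puts them outside the known recovery guarantees, and the imaging operator has an infinite-dimensional kernel. We work on a compact parameter domain, with exponents larger than 1 and any non-zero band-limited point spread function. We prove that the noiseless BLASSO recovers every finite signed mixture whose exponents are pairwise non-resonant, hence almost every mixture, without any separation.

When the exponent $d$ is fixed and the centres and widths vary, all finite mixtures are recovered if and only if $d$ is not a rational number with odd denominator. An odd denominator $q$ creates a positive resolution limit, which is $O(1/q)$ for bounded $d$. For isotropic atoms and sufficiently fine finite sampling, we also obtain error bounds against smooth test functions that are linear in the noise. They hold for an open dense set of configurations when the exponent is free. They hold uniformly over positive mixtures of $N$ atoms for all but finitely many fixed exponents in a bounded range. The constants are not explicit.

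**Key words.** Beurling LASSO, gridless sparse recovery, generalized Gaussian, resolution limit, dual certificate, identifiability of mixtures

## 1. Introduction

### 1.1. Observation model and assumptions

We consider an image on $\mathbb R^n$, $n\ge1$, made of the atoms
$$G_\theta(x)=\exp\big(-|A(x-m)|^d\big),\qquad \theta=(m,A,d).$$
Here $m\in\mathbb R^n$, the matrix $A$ is symmetric positive definite, and $d>1$. The parameter $\theta$ ranges over a compact set $\mathcal D$. A finite real measure $\mu$ on $\mathcal D$, of total mass $\|\mu\|$, produces the image and the observation
$$u_\mu=\int G_\theta\,d\mu(\theta),\qquad \Phi\mu=(H*u_\mu)|_\Omega .$$
The field of view $\Omega$ is bounded, open and non-empty. The point spread function $H\in L^2$ is real and non-zero, and $\widehat H$ has compact support. Nothing else is required of $H$, so the missing cone of tomographic diffractive microscopy is allowed.

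The atoms of [4] are isotropic:
$$G_\theta(x)=\exp(-t|x-m|^d),\qquad t=\frac1{2\sigma^d}.$$
We call $\mathcal D$ a *box* if it consists of the isotropic atoms with
$$(m,\sigma,d)\in\mathcal B\times[\sigma_1,\sigma_2]\times[d_1,d_2],$$
where $\mathcal B$ is a convex body and $0<\sigma_1<\sigma_2$. The exponent is *free* if $d_1<d_2$ and *fixed* if $d_1=d_2$. Interiors, distances and derivatives refer to the parameters that vary.

A *finite mixture* is a measure $\mu_0=\sum_{i=1}^Nw_i\delta_{\theta_i}$ with distinct $\theta_i$ and non-zero $w_i$. It is *recovered* if it is the unique solution of
$$\min_\mu\ \|\mu\|\quad\text{subject to}\quad \Phi\mu=\Phi\mu_0. \tag{$\mathcal P_0$}$$

### 1.2. Gridless recovery and separation

The Sliding Frank-Wolfe algorithm [6] and the homotopy method of [4] are designed to solve the noisy versions of $(\mathcal P_0)$. Whether the solution consists of the true components of the image is a separate question.

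The known guarantees are mainly of two kinds. Signed spikes are recovered under a minimal separation [3], which is measured in the Fisher metric for general dictionaries [16]. Positive spikes on the line need no separation when the kernel has a Chebyshev-type structure [5, 18]. For atoms of unknown size, the closest work is [8, 9], on Gaussians with unknown diagonal covariances. Its recovery guarantees also assume separation.

These results do not cover the phantom cell of [4], in which small atoms lie inside a large one. The authors of [4] point out that they do not know whether their examples have a non-degenerate certificate.

### 1.3. Mixtures with unknown width

If only the centre were unknown, $\Phi$ would be injective and $(\mathcal P_0)$ would be trivial. With an unknown width, the dictionary has more parameters than the image has variables. For Gaussians, the mixing measure is then not identifiable [19], and the heat equation creates linear relations between the derivatives of an atom [10].

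Finite mixtures of generalized Gaussians are identifiable among finite mixtures [12]. This does not settle $(\mathcal P_0)$, where the truth also competes with diffuse measures that may have smaller mass.

### 1.4. This paper

We show that noiseless recovery is governed by the arithmetic of the exponents.

- Section 2 proves that mixtures with pairwise non-resonant exponents are recovered, whatever their centres, shapes and weights. This covers almost every mixture in the dictionary of [4].
- Section 3 classifies the fixed exponents. For instance, on a box, $d=5/2$ has no resolution limit, while $d=2$, $7/3$ and $3$ have one.
- Section 4 gives error bounds on boxes from finitely many noisy voxels.

The common mechanism is that $|x|^d$ acquires a phase when $x$ turns around infinity in the complex plane. One linear relation between atoms therefore generates many others. The longer proofs are in the appendices. The letters $c,C$ denote positive constants that may change from line to line.

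## 2. Recovery with free exponents

### 2.1. Null measures

We call $\nu$ a *null measure* if $u_\nu=0$. These measures form the kernel of $\Phi$. Indeed, $H*u_\nu$ is real analytic, so $\Phi\nu=0$ gives $\widehat H\,\widehat u_\nu=0$. Since $d>1$, the function $\widehat u_\nu$ is entire. It vanishes on a real set of positive measure, hence everywhere.

The space of candidate certificates is
$$\mathcal V=\operatorname{span}\{\theta\mapsto (H*G_\theta)(x):x\in\Omega\}.$$
Its elements are smooth, and the measures that annihilate it are the null measures. By the Hahn-Banach theorem, its closure $\overline{\mathcal V}$ in $C(\mathcal D)$ is the closed span of the functions $\theta\mapsto G_\theta(x)$, $x\in\mathbb R^n$.

Two real numbers $d,d'$ are *resonant* if $jd-j'd'\in\mathbb Z$ for some positive integers $j,j'$. This is an equivalence relation with countable classes, and $\mathbb Q$ is one class.

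**Proposition 2.1 (Splitting).** *If $\nu$ is a null measure and $\mathcal C$ is a resonance class, then the restriction of $\nu$ to $\{d\in\mathcal C\}$ is a null measure.*

**Proposition 2.2 (One atom).** *If $u_\mu=G_{\theta_0}$ with $\theta_0\in\mathcal D$, then $\|\mu\|\ge1$, with equality only for $\mu=\delta_{\theta_0}$.*

Both propositions are proved in Appendix A.

### 2.2. Exact recovery

**Theorem 2.3.** *On any compact domain $\mathcal D$, every finite mixture whose exponents are pairwise non-resonant is recovered.*

*Proof.* Let $\Phi\mu=\Phi\mu_0$ and $\|\mu\|\le\|\mu_0\|$. Let $\mu_i$ be the restriction of $\mu$ to the exponents resonant with $d_i$. Proposition 2.1, applied to $\mu-\mu_0$, gives $u_{\mu_i}=w_iG_{\theta_i}$. By Proposition 2.2,
$$\|\mu_0\|\ge\|\mu\|\ge\sum_i\|\mu_i\|\ge\sum_i|w_i|=\|\mu_0\|.$$
Equality holds throughout, so $\mu=\sum_i\mu_i$ and $\mu_i=w_i\delta_{\theta_i}$. ∎

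Resonant exponents lie on countably many hyperplanes. Exponents drawn from a joint density therefore satisfy the hypothesis almost surely. The atoms may be nested, concentric or arbitrarily close, and their weights may have any signs.

Neither assumption can simply be dropped. Theorem 3.1(iii) gives failures, for a dense set of exponents, in every box with free exponent. If all widths are allowed, $\exp(-r^a)$ is an average of the functions $\exp(-sr^b)$ for any $b>a$, with $s$ following a one-sided stable law (see [20] for $b=2$). Even a single atom then has a competitor of equal mass.

## 3. Recovery with a fixed exponent

### 3.1. Motivation

Theorem 2.3 does not apply to atoms that share an exponent. For a box with fixed exponent $d$, we define the *resolution limit* $\mathcal R(d)$ as the infimum of the $r\ge0$ such that every finite mixture with pairwise parameter distances larger than $r$ is recovered. By Section 2.1, it depends on neither $H$ nor $\Omega$. It measures a limitation of the convex relaxation itself.

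### 3.2. Classification

Fractions are written in lowest terms.

**Theorem 3.1.** *Suppose that all atoms of the compact domain $\mathcal D$ have the same exponent $d>1$.*

*(i) If $d$ is irrational or has an even denominator, then no null measure charges a point. Hence every finite mixture is recovered.*

*(ii) If $\mathcal D$ is a box, then $\Phi$ is injective when $d$ is irrational, and has an infinite-dimensional kernel when $d$ is rational.*

*(iii) Let $\mathcal D$ be a box and $d=p/q$ with $q$ odd. Then some mixture of two concentric atoms with opposite weights does not solve $(\mathcal P_0)$. The same is true of some finite mixture with positive weights. Moreover,*
$$0<\mathcal R(p/q)\le C/q,$$
*where $C$ depends only on $\mathcal B,\sigma_1,\sigma_2$ and an upper bound for $d$.*

The positive statements are proved in Appendix B and the negative ones in Appendix C. For rational $d$, the atoms satisfy a differential equation in $(m,t)$ that plays the role of the heat equation. When $q$ is odd, this equation prevents bounded certificates from varying quickly in the width.

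*Table 1: The three regimes on a box with fixed exponent.*

| Exponent $d>1$ | Kernel of $\Phi$ | Resolution limit |
|---|---|---|
| irrational | trivial | $0$ |
| $p/q$, $q$ even | infinite-dimensional | $0$ |
| $p/q$, $q$ odd | infinite-dimensional | positive, at most $C/q$ |

Normalizing the atoms to unit integral only reweights the measures, so (ii) has a statistical form.

**Corollary 3.2.** *Location-scale mixtures of the isotropic exponential power density of exponent $d>1$ are identifiable among compactly supported mixing laws on $\mathbb R^n\times(0,\infty)$ if and only if $d$ is irrational.*

For $n\ge2$, statement (i) also holds in the limit $d=\infty$, where the atoms are indicators of ellipsoids $E_\theta$. Distinct boundaries meet in a set of zero area. Restricting the identity $\int\nabla 1_{E_\theta}\,d\nu=0$ to $\partial E_{\theta_0}$ thus gives $\nu(\{\theta_0\})=0$.

## 4. Sampled and noisy images

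### 4.1. Setting

In this section $\mathcal D$ is a box. For a finite set $X\subset\Omega$, let $\Phi_X\mu$ be the vector of values of $\Phi\mu$ on $X$. We say that $X$ is *$h$-dense* if every point of $\Omega$ is within distance $h$ of $X$. Given $\mathbf y$ with $|\mathbf y-\Phi_X\mu_0|\le\epsilon$, let $\hat\mu$ be any solution of the constrained problem considered in [4]:
$$\min_\mu\ \|\mu\|\quad\text{subject to}\quad|\mathbf y-\Phi_X\mu|\le\epsilon. \tag{$\mathcal P_1$}$$

Let $\Theta=(\theta_1,\dots,\theta_N)$ consist of distinct interior points, and let $s\in\{\pm1\}^N$. A *non-degenerate certificate* is a function $\eta\in\mathcal V$ such that
$$\eta(\theta_i)=s_i,\qquad s_i\nabla^2\eta(\theta_i)\prec0,\qquad|\eta|<1\ \text{ on }\mathcal D\setminus\Theta .$$

### 4.2. Signed mixtures

**Theorem 4.1.** *Suppose that the exponent is free, or that it is fixed and is not a rational with odd denominator. For each $N$ there is an open dense set $\mathcal S\subset\mathcal D^N$ such that every $\Theta\in\mathcal S$ has a non-degenerate certificate for every sign pattern.*

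*For each $\Theta\in\mathcal S$ there are $h,C>0$ such that, for every $h$-dense $X$, every mixture $\mu_0$ supported on $\Theta$ and every $\epsilon\ge0$,*
$$\int\operatorname{dist}(\theta,\Theta)^2\,d|\hat\mu|\le C\epsilon,\qquad\Big|\int f\,d(\hat\mu-\mu_0)\Big|\le C\epsilon\|f\|_{C^2}\quad\text{for all }f\in C^2(\mathcal D).$$
*For a fixed irrational exponent, $\mathcal S$ can be taken to contain all configurations of distinct interior points.*

Recovery on $\mathcal S$ therefore survives small changes of all the varying parameters. Taking $\epsilon=0$ gives exact recovery from finitely many voxels.

### 4.3. Positive mixtures

The constants of Theorem 4.1 depend on $\Theta$. For positive weights and a fixed exponent, they can be made uniform, even as atoms merge.

**Theorem 4.2.** *Fix $\mathcal B,\sigma_1,\sigma_2,N$ and $d_{\max}$. For every fixed exponent $d\in(1,d_{\max}]$ outside a finite set of rationals, there are $h,C>0$ with the following property. For every $h$-dense $X$, every positive mixture $\mu_0$ of at most $N$ atoms and every $\epsilon\ge0$,*
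$$\Big|\int f\,d(\hat\mu-\mu_0)\Big|\le C\epsilon\|f\|_{C^{2N}}\quad\text{for all }f\in C^{2N}(\mathcal D).$$

When $\|\mu_0\|\le1$, mollifying $f$ gives an error $O(\epsilon^{1/(2N)})$ in the bounded Lipschitz distance. Both theorems are proved in Appendix D.

## 5. Discussion

In the dictionary of [4], the noiseless BLASSO identifies almost every mixture, however much its atoms overlap. Among fixed exponents, the Gaussian belongs to a countable exceptional family, so it is a misleading model for what the relaxation can identify.

The noise bounds rest on analytic continuation and compactness, and their constants may be very large. They do not suggest that replacing $d=2$ by a nearby exponent would help at a practical noise level. Our certificates also need not have minimal norm. Thus we do not establish the support stability of [7] or the hypothesis used for finite termination in [4, 6].

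Three questions remain open: effective noise constants, the exact order of $\mathcal R(p/q)$, and the recovery of atoms with equal irrational exponents when the exponent is free.

## Appendix A. Splitting of null measures

### A.1. Proof of Proposition 2.1

**First step: reduction to one variable.** Write $\mathbb E_v$ for the mean over unit vectors $v$, and put $\kappa(\beta)=\mathbb E_v|v_1|^\beta$. The function $1/\kappa$ grows at most polynomially.

Let $f_d(y)=\exp(-|y|^d)$. The norm $\|\widehat f_d\|_{L^1}$ is bounded locally uniformly in $d$. Indeed, up to a Schwartz function, $f_d$ is a sum over the shells $|y|\asymp2^{-l}$ of terms $2^{-ld}\psi_l(2^ly)$. The $\psi_l$ have a common compact support and are bounded in $C^{n+1}$, and dilation preserves the $L^1$ norm of the Fourier transform.

Fourier inversion in polar coordinates gives $G_\theta(x)=\mathbb E_v\,g_{\theta,v}((x-m)\cdot v)$, where, for a dimensional constant $b_n$,
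$$g_{\theta,v}(s-m\cdot v)=b_n\int_{\mathbb R}\widehat G_\theta(\rho v)|\rho|^{n-1}e^{i\rho s}\,d\rho. \tag{A.1}$$
When $A=I$, the profile $g_{\theta,v}$ does not depend on $v$ and equals
$$g_d(s)=\sum_{j\ge0}\frac{(-1)^j|s|^{jd}}{j!\,\kappa(jd)}.$$
To see this, note that both functions are continuous, even and satisfy $\mathbb E_v\,g(y\cdot v)=f_d(y)$. This equation determines $g$: trivially for $n=1$, and as an Abel integral equation for $n\ge2$.

In general, a change of variable gives $g_{\theta,v}(s)=(\det A)^{-1}\ell^{-n}g_d(s/\ell)$ with $\ell=|A^{-1}v|$. Thus
$$g_{\theta,v}(s)=\sum_{j\ge0}c_j(\theta,v)|s|^{jd},\qquad|c_j|\le C^{j+1}/j!,$$
and the $c_j$ are real and even in $v$. For isotropic atoms, $c_j=(-t)^j/(j!\,\kappa(jd))$.

Let $\nu$ be null and fix $R>\max_{\mathcal D}|m|$. Integrating (A.1) against $\nu$ yields
$$\sum_{j\ge0}\int c_j\,(s-m\cdot v)^{jd}\,d\nu=0\qquad(s>R). \tag{A.2}$$

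**Second step: turning around infinity.** The function
$$U_v(w)=\sum_{j\ge0}\int c_j\,e^{jdw}\big(1-(m\cdot v)e^{-w}\big)^{jd}\,d\nu$$
is holomorphic for $\operatorname{Re}w>\log R$. It vanishes for real $w$, hence identically. Evaluating $U_{(-1)^kv}$ at $\log s+i\pi k$, for $k\in\mathbb Z$, gives
$$\sum_{j\ge0}\int\chi(jd)\,c_j\,(s-m\cdot v)^{jd}\,d\nu=0\qquad(s>R) \tag{A.3}$$
with $\chi(\beta)=e^{i\pi k\beta}$.

For fixed $s$ and $v$, the left side is the integral of $\chi$ against a finite measure on $\mathbb R/2\mathbb Z$. All Fourier coefficients of this measure vanish. Therefore (A.3) holds for every bounded, Borel, $2$-periodic $\chi$.

**Third step: return to the whole line.** This step is in the spirit of the uniqueness theorem for Riesz potentials [17]. Let $\chi$ be real and vanish near $\mathbb Z$, and apply (A.3) to $\chi(\beta)/\sin\pi\beta$. With principal powers, the left side is holomorphic in $s\in\mathbb C\setminus(-\infty,R]$, so it vanishes there. Let $s$ approach the real axis from above and take imaginary parts. We obtain
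$$\sum_{j\ge1}\int_{\{m\cdot v>s\}}\chi(jd)\,c_j\,|s-m\cdot v|^{jd}\,d\nu=0\qquad(s\in\mathbb R).$$
Adding the same identity for $(-v,-s)$ removes the restriction $m\cdot v>s$. By dominated convergence, the result extends to all real, bounded, Borel, $2$-periodic $\chi$ that vanish on $\mathbb Z$.

Take $\chi=1_{\mathcal C}$, where $\mathcal C$ is an irrational resonance class or $\mathbb R\setminus\mathbb Q$. Then $\chi(jd)=\chi(d)$ for all $j\ge1$, so
$$\int_{\{d\in\mathcal C\}}\big(g_{\theta,v}(s-m\cdot v)-g_{\theta,v}(0)\big)\,d\nu=0.$$
Putting $s=x\cdot v$ and averaging over $v$ gives $\int_{\{d\in\mathcal C\}}(G_\theta(x)-1)\,d\nu=0$. Letting $|x|\to\infty$ shows that $\nu\{d\in\mathcal C\}=0$, so the restriction is null. The class $\mathbb Q$ follows by subtraction. ∎

### A.2. Proof of Proposition 2.2

We have $1=\int G_\theta(m_0)\,d\mu\le\|\mu\|$. If equality holds, $\mu$ is a probability measure carried by $\{m=m_0\}$. Fix a unit vector $v$ and put $t=|Av|^d$ and $t_0=|A_0v|^{d_0}$. Then
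$$\int\exp(-tr^d)\,d\mu=\exp(-t_0r^{d_0})\qquad(r>0). \tag{A.4}$$
Divide by the right side and let $r\to\infty$. By Fatou's lemma, $\mu$-almost every point satisfies either $d>d_0$, or $d=d_0$ and $t\ge t_0$.

Expanding the exponentials writes each side of (A.4) as $\int r^\beta\,d\lambda(\beta)$ for a finite signed measure $\lambda$ on $[0,\infty)$. The two measures agree, by uniqueness of the Laplace transform. On $(d_0,2d_0)$, the right one vanishes. The left one reduces there to its term $j=1$, which is the image of $-t\mu$ under $\theta\mapsto d$. Hence $\mu\{d_0<d<2d_0\}=0$.

On the remaining set, $\exp(t_0r^{d_0}-tr^d)$ is uniformly bounded for $r\ge1$, because $t$ is bounded below. Dominated convergence now gives $\mu\{d=d_0,\ t=t_0\}=1$. Using a countable dense set of directions $v$, we get $A=A_0$ almost everywhere. ∎

## Appendix B. Recovery for a fixed exponent

### B.1. Proof of Theorem 3.1(i)

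For a unit vector $v$ and real $\rho$, we can factor
$$|A(\rho v-m)|^2=|Av|^2(\rho-z)(\rho-\bar z),$$
where $|z|=|Am|/|Av|<R_0$ for some $R_0$ depending only on $\mathcal D$. If $\nu$ is null, the function
$$w\mapsto\int\exp\Big(-|Av|^de^{dw}(1-ze^{-w})^{d/2}(1-\bar ze^{-w})^{d/2}\Big)\,d\nu$$
is holomorphic for $\operatorname{Re}w>\log R_0$. It equals $u_\nu(e^wv)=0$ for real $w$, so it vanishes identically. Replacing $(v,w)$ by $((-1)^kv,w+i\pi k)$ gives
$$\int\exp\big(-e^{i\pi kd}|A(x-m)|^d\big)\,d\nu=0\qquad(|x|>R_0,\ k\in\mathbb Z).$$
If $d=p/q$ with $q$ even, the choices $k=\pm q/2$ give the phases $\pm i$. If $d$ is irrational, the phases are dense in the unit circle. In both cases,
$$\int\exp\big(i|A(x-m)|^d\big)\,d\nu=0\qquad(|x|>R_0). \tag{B.1}$$

We now average as in Wiener's lemma [14]. Fix $\theta_0$ and let
$$\varphi(\rho)=|A(\rho v-m)|^d-|A_0(\rho v-m_0)|^d.$$
For large $\rho$, this is $\rho^d$ times a convergent power series in $1/\rho$. Suppose that $\theta\ne\theta_0$. For almost every $v$, the leading term of $\varphi$ has order $\gamma=d$ if $A\ne A_0$, and order $\gamma=d-1$ otherwise. Since $\gamma>0$, an integration by parts gives
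$$\frac1T\int_T^{2T}e^{i\varphi(\rho)}\,d\rho=O(T^{-\gamma})\longrightarrow0 .$$
For $\theta=\theta_0$, this mean equals $1$. Integrating it over $v$ and against $\nu$, we get $\nu(\{\theta_0\})=0$ from (B.1) and dominated convergence.

Consequently $\|\mu_0+\nu\|=\|\mu_0\|+\|\nu\|$ for every finite mixture $\mu_0$, which proves recovery. ∎

### B.2. Approximation of polynomials

In the rest of this appendix, $\mathcal D$ is a box with fixed exponent $d\le d_{\max}$. We use the coordinates $\theta=(m,t)$, which are uniformly equivalent to $(m,\sigma)$.

**Lemma B.1.** *Let $k\ge0$ be an integer. If $d$ is irrational, then $\mathcal V$ is dense in $C^k(\mathcal D)$. If $d=p/q$, then for $1\le j<q$, $0\le a\le q$ and $|v|=1$,*
$$\operatorname{dist}_{C^k}\big(t^j(m\cdot v)^a,\mathcal V\big)\le C^q/q!,$$
*where $C$ depends only on $k,d_{\max},\mathcal B,\sigma_1,\sigma_2$.*

*Proof.* Let $T$ be a functional of norm at most $1$ on $C^k(\mathcal D)$ that vanishes on $\mathcal V$. As in Section 2.1, the entire function $\xi\mapsto\langle T,\widehat G_\theta(\xi)\rangle$ is zero.

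Convolve (A.1) in $s$ with a smooth, compactly supported mollifier. The integral then converges in $C^k(\mathcal D)$, because the $\theta$-derivatives of $\widehat G_\theta(\xi)$ grow at most polynomially in $\xi$. So $T$ annihilates the mollified profile. For $s>R$ the profile is smooth, and the mollifier can be removed. Thus (A.2) holds with $T$ in place of $\nu$, and so does (A.3), by the same proof.

Take for $\chi$ the indicator of $jd+\mathbb Z$, with $j\ge1$. If $d$ is irrational, only the $j$th term remains, and $\langle T,t^j(1-m\cdot v/s)^{jd}\rangle=0$. No coefficient $\binom{jd}a$ vanishes, so $T$ annihilates every $t^j(m\cdot v)^a$. These functions span the polynomials divisible by $t$, which are dense since $t>0$ on $\mathcal D$. Hence $T=0$.

If $d=p/q$ and $j<q$, the terms $j+lq$ with $l\ge0$ remain:
$$\sum_{l\ge0}\frac{(-1)^{lq}\,j!\,\kappa(jd)}{(j+lq)!\,\kappa(jd+lp)}\,s^{lp}\,\big\langle T,\ t^{j+lq}(1-m\cdot v/s)^{jd+lp}\big\rangle=0 .$$
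This identity extends to complex $s$ with $|s|>R$. On $|s|=2R$, the term of index $l\ge1$ is at most $C^{lq}/(lq)!$. The term $l=0$ is therefore at most $C^q/q!$, and Cauchy's estimate gives
$$\Big|\binom{jd}a\Big|\,\big|\langle T,t^j(m\cdot v)^a\rangle\big|\le(2R)^a\,C^q/q!.$$

We have $\operatorname{dist}(jd,\mathbb Z)\ge1/q$. If $b$ of the integers $0,\dots,a-1$ lie below $jd$, it follows that
$$\Big|\binom{jd}a\Big|\ge q^{-4}\,\frac{b!\,(a-b)!}{a!}\ge q^{-4}2^{-q}.$$
The Hahn-Banach theorem concludes the proof. ∎

The case $k=0$ gives the injectivity in Theorem 3.1(ii).

### B.3. The bound $\mathcal R(p/q)\le C/q$

Put $\Lambda=c_0q$. For $\xi\in\mathbb R^{n+1}$ with $|\xi|\le\Lambda$, expand the exponential in $te^{i\xi\cdot\theta}$ up to degree $q-2$. The result is a combination of the monomials of Lemma B.1, with coefficients of total modulus at most $e^{2\Lambda}$. The remainder has $C^2$ norm at most $(C\Lambda)^{q-1}/(q-3)!$. For $c_0$ small and $q$ large, the real and imaginary parts of $te^{i\xi\cdot\theta}$ thus lie within $2^{-q}$ of $\mathcal V$ in $C^2$.

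We then follow the interpolation scheme of [3]. Let $K$ be even, with $K(0)=1$ and with $\widehat K\ge0$ smooth and supported in the unit ball. Then $\nabla^2K(0)\prec0$ and
$$|K(z)|\le1-c\min(1,|z|^2).$$
Work in the variable $z=\Lambda\theta$, and let the points $z_i=\Lambda\theta_i$ be $M$-separated, with $M\ge1$. There are $O(q^{n+1})$ of them. Write $\partial_0K=K$. For $0\le a\le n+1$, choose $K_{i,a}\in\mathcal V$ within $C2^{-q}$ in $C^2$ of $(t/t_i)\,\partial_aK(z-z_i)$.

Let $o(1)$ denote quantities that tend to zero as $M,q\to\infty$, uniformly in the configuration. Since $K$ decays rapidly, the following estimates hold on $\{|z-z_i|\le M/2\}$, together with two derivatives:
$$K_{i,a}=\partial_aK(z-z_i)+o(1),\qquad\sum_{i'\ne i}|K_{i',a}|=o(1).$$
Outside all these balls, the full sum is $o(1)$.

Seek $\eta=\sum\alpha_{i,a}K_{i,a}$ with $\eta(z_i)=s_i$ and $\nabla\eta(z_i)=0$. In the $\ell^\infty$ operator norm, this system is within $o(1)$ of a block diagonal one with blocks $\operatorname{diag}(1,\nabla^2K(0))$. It is therefore solvable, and $\eta-s_iK(\cdot-z_i)$ is $o(1)$ in $C^2$ on the $i$th ball. This difference vanishes to first order at $z_i$, and $\mathcal D$ is convex. Hence $|\eta|<1$ away from the $z_i$, once $M$ is a large constant and $q$ is large.

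Take $s_i=\operatorname{sign}w_i$. If $\Phi\mu=\Phi\mu_0$, then $\int\eta\,d\mu=\|\mu_0\|$, so $\|\mu\|\le\|\mu_0\|$ forces $\mu$ to be carried by the $\theta_i$. Since all sign patterns can be interpolated, $\mu=\mu_0$. For bounded $q$, choose $C$ so that $C/q$ exceeds the diameter of the box, and apply Proposition 2.2. ∎

## Appendix C. Obstructions for rational exponents

**First step: a differential equation.** Let $d=p/q>1$, $\tau=\log t$ and $D=t\partial_t=\partial_\tau$. For an integer $k\ge1$, put $P=pk$ and $L=2qk$, so that $Ld=2P$. Define
$$Q_k(z)=\prod_{i=1}^{L-1}(z-i),\qquad B_k(z)=\frac1{z+L}\prod_{i=1}^P(dz+2i)(dz+2i+n-2).$$
Since $dz+2P=d(z+L)$, the function $B_k$ is a polynomial. It has degree $2P-1$ and leading coefficient $d^{2P}$. Also $Q_k(0)B_k(0)\ne0$.

With $r=|x-m|$, we have
$$Q_k(D)\,e^{-tr^d}=Q_k(0)+t^L\sum_{l\ge0}\frac{(-t)^l\,r^{ld+2P}}{(l+L)\,l!}.$$
This function is $C^{2P}$ in $m$, and $\Delta_mr^\beta=\beta(\beta+n-2)r^{\beta-2}$. Therefore $\eta=G_\theta(x)$ satisfies
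$$\Delta_m^P\,Q_k(D)\eta=t^LB_k(D)\eta. \tag{C.1}$$
By uniform limits, every $\eta\in\overline{\mathcal V}$ satisfies (C.1) as a distribution in the interior of $\mathcal D$.

The adjoint of this non-zero differential operator maps test functions to null measures. Test functions with disjoint supports give an infinite-dimensional kernel. This completes Theorem 3.1(ii).

**Second step: regularity in the width.** Assume from now on that $q$ is odd. Divide $B_1=SQ_1+S_0$, where $\deg S=2(p-q)$ and $\deg S_0\le2q-2$. For $\eta\in\overline{\mathcal V}$,
$$\big(\Delta_m^p-t^{2q}S(D)\big)\,Q_1(D)\eta=t^{2q}S_0(D)\eta. \tag{C.2}$$
Let $(\xi,\omega)$ be dual to $(m,\tau)$. The first operator in (C.2) has weighted principal symbol
$$(-1)^p\big(|\xi|^{2p}-(-1)^q\,t^{2q}d^{2p}\,\omega^{2(p-q)}\big).$$
Because $q$ is odd, this symbol vanishes only at the origin. The operator is thus semi-elliptic. In particular it has constant strength, and it is hypoelliptic when its coefficients are frozen [13, Theorem 11.1.11].

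Let $\mathcal H^a$ be the space of distributions $f$ with $(1+\omega^2)^{a/2}\widehat f\in L^2$. We use the following case of [13, Theorem 13.4.1]: if an operator $\mathcal L$ with smooth coefficients has these two properties and $\mathcal Lf\in\mathcal H^a_{\rm loc}$, then $f\in\mathcal H^a_{\rm loc}$.

Suppose that $\eta\in\mathcal H^a_{\rm loc}$. Then (C.2) gives $Q_1(D)\eta\in\mathcal H^{a-2q+2}_{\rm loc}$. For a smooth cutoff $\psi$, the commutator $[Q_1(D),\psi]$ involves only $\tau$-derivatives of order at most $2q-2$. Hence $Q_1(D)(\psi\eta)\in\mathcal H^{a-2q+2}$. As $|Q_1(i\omega)|\asymp(1+|\omega|)^{2q-1}$, we get $\eta\in\mathcal H^{a+1}_{\rm loc}$. Starting from $a=0$, all $\tau$-derivatives of $\eta$ lie in $L^2_{\rm loc}$.

Now take $k=n+1$ and write $Q=Q_k$, $B=B_k$. By (C.1),
$$\big((-\Delta_m)^P+(-\partial_\tau^2)^P\big)Q(D)\eta\in L^2_{\rm loc}.$$
Elliptic regularity gives $Q(D)\eta\in H^{2P}_{\rm loc}\subset C^1$. Fix a product $U=\mathcal B'\times I$ of a closed ball and a compact interval inside the interior of $\mathcal D$. Then
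$$\|Q(D)\eta\|_{C^1(U)}+\|\partial_\tau\eta\|_{C(U)}\le C\|\eta\|_{C(\mathcal D)}\qquad(\eta\in\mathcal V). \tag{C.3}$$
The first term is bounded by the closed graph theorem on $\overline{\mathcal V}$. For the second, $\eta$ and $Q(\partial_\tau)\eta$ are both bounded on each segment $\{m\}\times I$. Variation of constants then bounds $\partial_\tau\eta$, since the kernel of $Q(\partial_\tau)$ is finite-dimensional.

**Third step: two opposite atoms.** Let $\theta=(m,\tau)$ and $\theta'=(m,\tau')$ be distinct points of $U$. By (C.3), the functional $\eta\mapsto\eta(\theta)-\eta(\theta')$ has norm at most $C|\tau-\tau'|$ on $\mathcal V$. It extends to a measure $\mu$ with
$$\Phi\mu=\Phi(\delta_\theta-\delta_{\theta'}),\qquad\|\mu\|\le C|\tau-\tau'|.$$
For close widths, this mass is less than $2$. Thus $\delta_\theta-\delta_{\theta'}$ is not a minimizer, and $\mathcal R(d)>0$.

**Fourth step: positive mixtures.** Suppose that every positive finite mixture were a minimizer. By duality, for every finite $\Theta$ there would be $\eta\in\mathcal V$ with $|\eta|\le1$ that is arbitrarily close to $1$ on $\Theta$.

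Let $\Theta$ exhaust a product $\mathcal B_0\times I_0$ of countable dense subsets of $\mathcal B'$ and $I$. We obtain a bounded sequence $\eta_l$ that tends to $1$ on this product. By (C.3), the convergence is uniform on $\{m\}\times I$ for each $m\in\mathcal B_0$.

Again by (C.3), a subsequence of $Q(D)\eta_l$ converges uniformly on $U$. Its limit equals $Q(0)$ on these segments, hence everywhere on $U$. Equation (C.1) then gives $B(D)\eta_l\to0$ as distributions. Thus $B(D)Q(D)\eta_l$ tends both to $0$ and to $B(0)Q(0)\ne0$, a contradiction. This completes Theorem 3.1(iii). ∎

## Appendix D. Certificates and noise

### D.1. From certificates to error bounds

The following argument is standard [1, 2]. Let $\varrho\ge0$ vanish on the support of $\mu_0$. Suppose that $\eta=\Phi_X^*\mathbf p$ interpolates the signs of $\mu_0$ and satisfies $|\eta|\le1-c\varrho$. Since $\|\hat\mu\|\le\|\mu_0\|$,
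$$c\int\varrho\,d|\hat\mu|\le\|\hat\mu\|-\int\eta\,d\hat\mu\le\int\eta\,d(\mu_0-\hat\mu)\le2\epsilon|\mathbf p|. \tag{D.1}$$
If moreover $|f-\Phi_X^*\mathbf p_f|\le C_f\,\varrho$, then
$$\Big|\int f\,d(\hat\mu-\mu_0)\Big|\le2\epsilon|\mathbf p_f|+2\epsilon\,C_f|\mathbf p|/c. \tag{D.2}$$

### D.2. Proof of Theorem 4.1

Call a configuration $\Theta$ of distinct interior points *regular* if the values, gradients and Hessians of an element of $\mathcal V$ can be prescribed freely at its points. This is an open condition, analogous to second-order identifiability [11].

**First step: regular configurations are dense.** We claim that $\Theta$ is regular if the pairs $(d_i,t_i)$ are distinct and no $d_i$ equals $2$.

Otherwise, the argument of Section 2.1 shows that a non-trivial combination of the $\theta$-derivatives of order at most two of the $G_{\theta_i}$ vanishes. It has the form $\sum_ia_i(x)G_{\theta_i}(x)=0$. In polar coordinates about $m_i$, each $a_i$ is a finite sum of terms $r^\beta(\log r)^lY(v)$, where $Y$ is a spherical harmonic.

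Choose $i$ with $(d_i,t_i)$ lexicographically smallest. The ratios $G_{\theta_j}/G_{\theta_i}$, $j\ne i$, decay faster than any power of $r$. So does $a_i$, which forces $a_i=0$. By induction, all the $a_i$ vanish.

It remains to consider one atom. After division by $G_\theta$, its derivatives have the following leading terms, up to non-zero constants and spherical harmonics.

| Harmonic degree | Derivatives | Leading terms |
|---|---|---|
| 0 | $1,\ \partial_t,\ \partial_d$ | $1,\ r^d,\ r^d\log r$ |
| 0 | $\partial_t^2,\ \partial_t\partial_d,\ \partial_d^2,\ \Delta_m$ | $r^{2d},\ r^{2d}\log r,\ r^{2d}\log^2r,\ r^{2d-2}$ |
| 1 | $\nabla_m,\ \partial_t\nabla_m,\ \partial_d\nabla_m$ | $r^{d-1},\ r^{2d-1},\ r^{2d-1}\log r$ |
| 2 | trace-free part of $\nabla_m^2$ | $r^{2d-2}$ |

For $d>1$ and $d\ne2$, the leading terms within each harmonic degree are distinct. The derivatives are therefore linearly independent, which proves the claim.

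**Second step: openness and sharpening.** Let $\mathcal S_s$ be the set of regular configurations that have a non-degenerate certificate with signs $s$. This set is open. After a small displacement of $\Theta$, regularity allows a correction, small in $C^2$, that restores the prescribed values and zero gradients. The strict inequalities persist.

Let $\Theta$ be regular, and let $U_i$ be disjoint closed balls around the $\theta_i$, inside the interior of $\mathcal D$. If the balls are small enough, every $\Theta'\in\prod_iU_i$ is regular and admits $\zeta\in\mathcal V$ with
$$\zeta(\theta_i')=0,\qquad\nabla\zeta(\theta_i')=0,\qquad s_i\nabla^2\zeta\prec0\ \text{ on }U_i.$$
This follows by correcting a function that has zero values, zero gradients and Hessians $-s_iI$ at $\Theta$.

Suppose that some $\eta\in\mathcal V$ satisfies
$$\max_{U_i}s_i\eta=1,\qquad\min_{U_i}s_i\eta>-1,\qquad\sup_{\mathcal D\setminus\bigcup U_i}|\eta|<1. \tag{D.3}$$
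Take for $\theta_i'$ a maximizer of $s_i\eta$ on $U_i$. For small $\alpha>0$, the function $\eta+\alpha\zeta$ is a non-degenerate certificate at $\Theta'$. To prove density, it thus suffices to obtain (D.3) with arbitrarily small balls, for a dense set of $\Theta$.

**Third step: one atom.** Let $\theta_1$ be regular. Consider the measures of mass at most $1$ that are non-positive on the interior of $U_1$. They form a weak-* compact convex set. By Proposition 2.2, this set does not meet $\delta_{\theta_1}+\ker\Phi$.

Strict separation gives $\eta\in\overline{\mathcal V}$, and then by approximation $\eta\in\mathcal V$, such that
$$\eta(\theta_1)>\max\Big(\sup_{\mathcal D\setminus U_1}|\eta|,\ \sup_{\mathcal D}(-\eta)\Big).$$
Dividing by $\max\eta$ gives (D.3). Hence the single atoms that have a non-degenerate certificate contain an open dense set.

**Fourth step: several atoms.** After a small perturbation, we may assume that $\Theta$ is regular and that each $\theta_i$ has its own non-degenerate certificate $\eta_i$, with $\eta_i(\theta_i)=1$. If the exponent is free, we may also assume that the $d_i$ are pairwise non-resonant.

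Let $E_i$ be the set of parameters whose exponent is resonant with $d_i$ in the free case, and let $E_i=\{\theta_i\}$ in the fixed case. These sets are disjoint. By Proposition 2.1 or Theorem 3.1(i), each function $\eta_i1_{E_i}$ annihilates every null measure.

Take the balls $U_i$ so small that $\eta_i\ge0$ on $U_i$. Let $\gamma<1$ bound each $|\eta_i|$ outside $U_i$, and choose $b>0$ with $(1+b)\gamma<1-2b$. For $a\in\{1-b,1+b\}^N$, put
$$f_a=\sum_ia_is_i\eta_i1_{E_i},\qquad W_+=\max\big(0,\max_ia_is_i\eta_i\big),\qquad W_-=\min\big(0,\min_ia_is_i\eta_i\big).$$
Then $W_-\le f_a\le W_+$.

Let $\mathcal F$ be the convex set of continuous functions $g$ with $W_-\le g\le W_+$ and $g=f_a$ on $\Theta$. Its uniform distance to $\mathcal V$ is zero. Otherwise, some null measure $\nu$ would satisfy $\inf_{g\in\mathcal F}\int g\,d\nu>0$. But Lusin's theorem, Tietze's theorem and truncation show that $f_a$ is a limit in $L^1(|\nu|)$ of elements of $\mathcal F$, whereas $\int f_a\,d\nu=0$.

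Choose $\eta_a\in\mathcal V$ within $b$ of $\mathcal F$. It satisfies
$$s_i\eta_a(\theta_i)\ge a_i-b,\qquad b-1\le s_i\eta_a\le a_i+b\ \text{ on }U_i,\qquad|\eta_a|\le1-b\ \text{ outside }\textstyle\bigcup_iU_i .$$
Extend $a\mapsto\eta_a$ to the cube $[1-b,1+b]^N$ by multilinear interpolation, which preserves these inequalities.

The continuous functions $M_i(a)=\max_{U_i}s_i\eta_a$ satisfy $|M_i(a)-a_i|\le b$. Hence $a\mapsto(1+a_i-M_i(a))_i$ maps the cube to itself. At a fixed point given by Brouwer's theorem, all the $M_i$ equal $1$, and (D.3) holds.

Thus $\mathcal S=\bigcap_s\mathcal S_s$ is open and dense. For a fixed irrational exponent, Lemma B.1 makes every configuration of distinct interior points regular. It also provides a certificate, by approximating any $C^2$ function with the required properties and correcting its values and gradients.

**Fifth step: sampling.** Fix $\Theta\in\mathcal S$. Its $2^N$ certificates, together with a basis for interpolating values and gradients, use finitely many points of $\Omega$. If $X$ is $h$-dense with $h$ small, replace these points by nearby points of $X$. The functions change little in $C^2$, and the correction of the second step restores the interpolation conditions. Estimates (D.1) and (D.2) now apply with $\varrho=\operatorname{dist}(\cdot,\Theta)^2$, with constants independent of $X$. ∎

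### D.3. Proof of Theorem 4.2

Use the coordinates $\theta=(m,t)$, and let $\mathbb P_k$ denote the polynomials of degree at most $k$. Repeating points if necessary, list the support of $\mu_0$ as $\theta_1,\dots,\theta_N$, and put
$$\varrho(\theta)=\prod_i|\theta-\theta_i|^2.$$

Let $\Pi$ be the Kergin projector onto $\mathbb P_{2N-1}$ at these points, each taken twice. Its integral formulas [15] give, on the convex set $\mathcal D$,
$$\|\Pi f\|_{C^{2N}}\le C\|f\|_{C^{2N}},\qquad|f-\Pi f|\le C\|f\|_{C^{2N}}\,\varrho .$$
Here $C$ is independent of the points and of $d\le d_{\max}$.

Fix $\alpha>0$. Approximate $1/t$ in $C^{2N}$ by a polynomial, and apply Lemma B.1. If $d$ is irrational or has a large enough denominator, we obtain a linear map $\Gamma:\mathbb P_{2N}\to\mathcal V$ with
$$\|\Gamma g-g\|_{C^{2N}}\le\alpha\|g\|_{C^{2N}}.$$
This excludes only finitely many $d\le d_{\max}$. As in the fifth step above, $\Gamma$ can be taken with values in the range of $\Phi_X^*$ for every sufficiently dense $X$.

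For small $\alpha$, the map $\Pi\Gamma$ is close to the identity on $\mathbb P_{2N-1}$. The operator $J=\Gamma(\Pi\Gamma)^{-1}\Pi$ is then uniformly bounded and satisfies $\Pi J=\Pi$. Applying the remainder bound to $f-Jf$ gives
$$|f-Jf|\le C\|f\|_{C^{2N}}\,\varrho .$$

Choose $c$ so that $c\varrho\le1/2$ for all configurations. Put $g=1-c\varrho\in\mathbb P_{2N}$ and $\eta=\Gamma g+J(g-\Gamma g)$. Then $|\eta-g|\le C\alpha\varrho\le c\varrho/2$, provided $\alpha$ was chosen small enough. So $\eta=1$ on the support of $\mu_0$, and $|\eta|\le1-c\varrho/2$.

All coefficient vectors are bounded independently of $\mu_0$, and (D.2) gives the result. ∎
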